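# When Nature Sees the Policy: The Curse of Multiagency in Robust Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust coarse correlated equilibrium (CCE), in the sense of Shi et al. (2024b) and Gai and Shi (2026), is a lottery over product Markov policies in which each agent is paid the worst-case value of the policy drawn. We determine how the cost of finding one depends on the number $n$ of agents. For every nontrivial uncertainty model, $2^{\Omega(n)}$ samples are necessary at constant accuracy, even with two states, two steps and two actions per agent. This rules out the polynomial guarantees previously stated for this concept. For total variation uncertainty, we give an algorithm that matches the exponent up to a logarithmic factor. If equilibrium is required from only one initial state, we show that a number of samples polylogarithmic in $n$ suffices. The curse then becomes computational: exponential time is necessary unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, and the problem is PPAD-hard when the game is known. The lower bounds place no restriction on the support or the correlation structure of the lottery.

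## 1 Introduction

Policies for multi-agent systems are usually trained in one environment and deployed in another. Distributionally robust Markov games (RMGs) account for this mismatch by letting each agent evaluate a joint policy under the least favorable transition kernel in an uncertainty set. We refer to the adversary that picks this kernel as nature.

A second difficulty is the number of agents. Learning a Nash equilibrium (NE) takes exponentially many samples in $n$ (Rubinstein, 2016), an instance of the *curse of multiagency*. In standard Markov games, passing from NE to CCE removes the curse (Jin et al., 2021; Song et al., 2021; Li et al., 2022). Much recent work asks whether this remedy survives robustness.

### 1.1 Open questions of robust MARL

**What a robust CCE certifies.** An RMG is a game whose strategies are Markov policies and whose payoffs are robust values. Its CCEs, in the sense of Moulin and Vial (1978), are lotteries over product policies, with the expectation taken outside the worst case. Shi et al. (2024b) adopted this form of equilibrium together with their behaviorally motivated *fictitious* uncertainty sets, and Gai and Shi (2026) retained it. It evaluates the policy that is actually deployed. It therefore remains meaningful against an adversary who can inspect the agents' policies or their shared random seed.

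**The curse of multiagency.** The available results fall into two groups.

- *Fresh correlation.* If a mediator draws new randomness at every step, polynomially many samples suffice for contamination sets (Jiao and Li, 2024) and total variation (TV) sets (Wang, 2026).
- *Lotteries over policies.* Polynomial bounds have been stated for fictitious sets (Shi et al., 2024b; Gai and Shi, 2026). However, the analysis of Shi et al. (2024b) exchanges an expectation with a worst case, which amounts to assuming fresh correlation (see Section 3).

This leaves a basic question:

> *Is there any uncertainty model for which a CCE of the robust game itself can be found without the curse of multiagency?*

| Work | Nature sees | Initial states | Samples | Time |
|---|---|---|---|---|
| Jiao and Li (2024) | current actions | all | $SH^3D\sum_iA_i/\varepsilon^2$ | polynomial |
| Wang (2026) | current actions | all | $SAH^5D^4/\varepsilon^4$ | polynomial |
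| Shi et al. (2024b), as analyzed | current mixed actions | all | $SH^6D\sum_iA_i/\varepsilon^4$ | polynomial |
| **Theorems 1 and 2** | entire policy | all | $2^{\widetilde\Theta(n)}$ | $2^{\widetilde\Theta(n)}$ |
| **Theorems 2–4** | entire policy | one | $S^3A^2H^{10}/\varepsilon^5$ | $2^{\widetilde\Theta(n)}$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ |

**Table 1.** Cost of an $\varepsilon$-robust CCE with $S$ states, horizon $H$, $A=\max_iA_i$ actions and uncertainty levels $\sigma_i$, omitting logarithmic factors. Here $D=\min\{H,1/\min_i\sigma_i\}$. The exponential entries are for fixed $H,\varepsilon$ and omit factors polynomial in $S,A$.

### 1.2 Contributions

We answer the question in the negative and identify what can be recovered.

- **The curse holds for every nontrivial uncertainty model** (Theorem 1). Learning a robust CCE takes $2^{\Omega(n)}$ samples. The proof applies to both fictitious and $(s,\boldsymbol a)$-rectangular sets.
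- **The exponent is nearly tight** (Theorem 2). For fictitious TV sets, $(2nH/\varepsilon)^{O(n)}\mathrm{poly}(S,A)$ samples and time suffice. In particular, the problem is solvable in polynomial time for every fixed $n$.
- **Fixing the initial state breaks the curse statistically** (Theorem 3). The dependence of the sample size on $n$ drops from exponential to polylogarithmic.
- **It does not break the curse computationally** (Theorem 4). Under standard assumptions, no efficient algorithm can even sample from such an equilibrium, although the equilibria form a nonempty convex set.

Together with the results for fresh correlation, this shows that avoiding the curse depends on hiding future randomness from nature. Redesigning the uncertainty set cannot replace that assumption.

**Notation.** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The simplex over $\mathcal X$ is $\Delta(\mathcal X)$, and $\delta_s$ is the point mass at $s$. For a distribution $p$, we write $pV=\sum_sp(s)V(s)$. The notation $\widetilde O$ hides polylogarithmic factors in all parameters, including $n$ and $1/\delta$.

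### 1.3 Related works

**Finite-sample analysis of robust Markov games.** Shi et al. (2024a) learn robust NE with a sample size proportional to $\prod_iA_i$. Computing robust NE can be PPAD-hard even with two agents and zero-sum nominal payoffs (McMahan et al., 2024). Table 1 lists the tabular generative-model guarantees for CCE that avoid $\prod_iA_i$. Games with nonlinear attitudes toward risk were studied earlier by Fiat and Papadimitriou (2010).

**Hardness of correlated solution concepts.** The PPAD-hardness results we know for CCE in Markov games restrict the output to a nonconvex class. Examples are stationary policies (Daskalakis et al., 2023; Farina et al., 2026) and sparse mixtures (Foster et al., 2023).

The closest work is Anagnostides et al. (2026). They study correlated equilibria of standard Markov games in which each *agent* sees its whole recommended policy in advance. They give an algorithm for fixed $n$, and prove PPAD-hardness when recommendations are independent across states. In our problem the deviating agent sees no recommendation, and the lower bounds allow arbitrary lotteries.

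**Techniques.** Our first algorithm shares with Anagnostides et al. (2026) the idea of repairing backward induction by making stage payoffs nearly constant. It achieves this through fixed-point calibration (Kakade and Foster, 2004) and weighted regret minimization (Blum and Mansour, 2007). Replacing a player by a population is a standard device (Azrieli and Shmaya, 2013). Our computational bound uses long codes and Fourier decoding as in Håstad (2001).

## 2 Preliminaries

### 2.1 Standard Markov games

There are $n$ agents, a set $\mathcal S$ of $S$ states, and a horizon $H$. Agent $i$ has an action set $\mathcal A_i$ of size $A_i\le A$ and rewards $r_{i,h}(s,\boldsymbol a)\in[0,1]$. The nominal kernel is $P^0_{h,s,\boldsymbol a}\in\Delta(\mathcal S)$.

A *profile* is an element $x$ of $\prod_i\Delta(\mathcal A_i)$. A *product policy* $\pi$ assigns a profile $\pi_h(s)$ to each $(h,s)$. We write $r^x_{i,h}(s,a_i)$ and $P^x_{h,s,a_i}$ for the reward and the nominal kernel averaged over $\boldsymbol a_{-i}\sim x_{-i}$.

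A learner accesses the game through a generative model. One sample at an adaptively chosen $(h,s,\boldsymbol a)$ returns all agents' rewards and a next state drawn from $P^0_{h,s,\boldsymbol a}$.

### 2.2 Distributionally robust Markov games

**Definition 1.** An *uncertainty model* $\mathcal U$ assigns to each $p\in\Delta(\mathcal S)$ a closed convex set $\mathcal U(p)\subseteq\Delta(\mathcal S)$ containing $p$. It is *trivial* if $\mathcal U(p)=\{p\}$ for all $p$, or if $\mathcal U(p)=\Delta(\mathcal S)$ for all $p$.

The TV model of radius $\sigma$ is $\mathcal U(p)=\{p':\frac12\|p'-p\|_1\le\sigma\}$. With at least two states, TV and contamination sets of level in $(0,1)$ are nontrivial. So are KL and $\chi^2$ balls of any finite positive radius.

**Robust value functions.** Let agent $i$ have model $\mathcal U_i$, and put $\mathcal T_i(p,V)=\min_{p'\in\mathcal U_i(p)}p'V$. For the fictitious sets of Shi et al. (2024b), define
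$$
Q_{i,h,s}(x,V)(a_i)=r^x_{i,h}(s,a_i)+\mathcal T_i\big(P^x_{h,s,a_i},V\big).
$$
The robust values of a product policy are given by $V^\pi_{i,H+1}=0$ and
$$
V^\pi_{i,h}(s)=\big\langle \pi_{i,h}(s),\,Q_{i,h,s}(\pi_h(s),V^\pi_{i,h+1})\big\rangle. \tag{1}
$$
For $(s,\boldsymbol a)$-rectangular sets, the last term of $Q_{i,h,s}$ is replaced by $\mathbb E_{\boldsymbol a_{-i}\sim x_{-i}}\mathcal T_i(P^0_{h,s,\boldsymbol a},V)$.

**Solution concept.** A *lottery* is any probability distribution over product policies.

**Definition 2.** For a lottery $\xi$, let
$$
\mathsf{gap}(\xi;s)=\max_{i}\ \sup_{\pi_i'}\ \mathbb E_{\pi\sim\xi}\Big[V_{i,1}^{\pi_i'\times\pi_{-i}}(s)-V_{i,1}^{\pi}(s)\Big],
$$
where $\pi_i'$ ranges over Markov policies of agent $i$. The lottery is an *$\varepsilon$-robust CCE from $s$* if $\mathsf{gap}(\xi;s)\le\varepsilon$. It is an *$\varepsilon$-robust CCE* if this holds for every $s$.

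This is the criterion of Gai and Shi (2026). Shi et al. (2024b) write the best response inside the expectation, which can only increase the gap. Both papers specify the lottery step by step, whereas we allow any correlation. Our lower bounds therefore apply to both definitions.

## 3 Robust Markov Games with Arbitrary Uncertainty Sets

Our first result concerns games in which all agents use the same uncertainty model. It holds under either rectangularity condition.

**Theorem 1 (Lower bound).** *Let $\mathcal U$ be any nontrivial uncertainty model on two states. There are constants $c,\varepsilon>0$, depending only on $\mathcal U$, such that the following holds for all large $n$. Any learner that outputs an $\varepsilon$-robust CCE with probability at least $2/3$ in every $n$-agent game with $S=H=A=2$ needs at least $2^{cn}$ samples.*

*For TV sets of radius $\sigma\in(0,1/2]$, there are absolute constants $c,c'>0$ for which the bound holds in each of these settings:*

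1. *$S=H=A=2$ and $\varepsilon=c'\sigma$;*
2. *the rewards are known, $S=2n+4$, $H=3$, $A=2$, and $\varepsilon=c'\sigma/n$.*

The accuracy in the first TV setting has the right order. Robust values lie at most $\sigma H^2$ below nominal ones. Hence for $\varepsilon\ge2\sigma H^2$, a nominal $\varepsilon/2$-CCE is already an $\varepsilon$-robust CCE, and polynomially many samples suffice (Li et al., 2022).

**Comparisons with prior works.** Theorem 1 shows that Theorem 2 of Shi et al. (2024b) cannot hold for the gap as written there. It also excludes a polynomial guarantee for Definition 2 in any model that contains the tabular case, such as that of Gai and Shi (2026).

The discrepancy arises in the recursion at the start of Appendix C.1 of Shi et al. (2024b). That recursion replaces $\mathbb E\,\mathcal T_i(p,V^\pi_{i,h+1})$ by $\mathcal T_i(p,\mathbb EV^\pi_{i,h+1})$, and the second quantity can be strictly larger. For example, take TV sets on $\{0,1\}$ with $p=\delta_0$, $V(0)=1/2$, and $V(1)$ uniform on $\{0,1\}$. The two quantities are $1/2-\sigma/4$ and $1/2$.

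That recursion is the appropriate one when each step's profile is drawn afresh and nature cannot foresee it. Our results do not contradict their analysis under that reading, nor the results of Jiao and Li (2024) and Wang (2026).

**Technical insights.** A nominal value is linear in the continuation values, whereas a robust value is concave in them. An agent is therefore averse to the risk created by the lottery, to a degree that depends on where the game starts. Two initial states give each agent two different attitudes toward the same later game. We construct a game in which a lottery that is stable under both attitudes must put constant mass on profiles that encode approximate Nash equilibria.

## 4 Learning Robust CCE: Algorithms and Theory

### 4.1 Problem setting and goal

We now consider fictitious TV sets with arbitrary radii $\sigma_i\in[0,1]$, and let $\varepsilon,\delta\in(0,1)$. We first match Theorem 1. We then ask what changes when equilibrium is required from a single initial state $s_1$.

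### 4.2 Algorithm design

**Making the values predictable.** Nature gains little from seeing the draw if every draw has nearly the same values. Our first algorithm keeps one regret minimizer per agent for each vector $\ell$ of payoff levels. In each round it selects a profile whose payoffs match the levels used to generate it.

Set $\alpha=1/\lceil10H/\varepsilon\rceil$, $\beta=\alpha/(nH)$ and $L=4n^3H^2/\alpha^2$. At step $h$, let $\mathcal G$ and $\mathcal F$ be the grids in $[0,H-h+1]^n$ with spacings $\alpha$ and $\alpha/(L+1)$. Let $K=2A(nH|\mathcal G|/\alpha)^2$. For $\ell\in\mathcal G$, define
$$
w_\ell(v)=\prod_{i=1}^n\big(1-|v_i-\ell_i|/\alpha\big)_+,\qquad
\Lambda_i=\{y\in\mathbb R_+^{A_i}:\beta\le\|y\|_1\le1\}.
$$
The weights $w_\ell(v)$ sum to one for every $v\in[0,H-h+1]^n$.

> **Algorithm 1: Calibrated-VI.** Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$ and each $s$:
>
> 1. Initialize $y_{i,\ell}\in\Lambda_i$ for all $i$ and $\ell\in\mathcal G$.
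> 2. For $k=1,\dots,K$:
>    - For each $v\in\mathcal F$, let $x_i(v)\in\Delta(\mathcal A_i)$ be proportional to $\sum_\ell w_\ell(v)y_{i,\ell}$. From fresh samples, form a plug-in estimate $\widehat Q_i(v)$ of $Q_{i,h,s}(x(v),\widehat V_{i,h+1})$ with entrywise error at most $\alpha$. Put $\widehat u_i(v)=\langle x_i(v),\widehat Q_i(v)\rangle$.
>    - Choose $v^k\in\mathcal F$ minimizing $\|\widehat u(v)-v\|_\infty$. Put $x^k=x(v^k)$ and $z_i^k=\widehat Q_i(v^k)-\widehat u_i(v^k)\mathbf 1$.
>    - Add $\sqrt{2/(AKH^2)}\,w_\ell(v^k)z_i^k$ to each $y_{i,\ell}$ and project onto $\Lambda_i$.
> 3. Put $W_\ell=\sum_kw_\ell(v^k)$ and $Z_{i,\ell}=\sum_kw_\ell(v^k)z_i^k$. Among $\ell$ with $W_\ell>0$, choose one minimizing $W_\ell^{-1}\sum_i(\max_aZ_{i,\ell}(a))_+$.
> 4. Set $\widehat V_{i,h}(s)=\ell_i$. Let $\xi_h(s)$ give mass $w_\ell(v^k)/W_\ell$ to $x^k$.
>
> Output the lottery that draws $\pi_h(s)\sim\xi_h(s)$ independently for all $(h,s)$.

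**Learning over whole policies.** With one initial state, each agent has a single payoff function and can run Hedge over a net of its policies. As in V-learning (Jin et al., 2021) and Wang (2026), all agents share the same samples.

For this algorithm, set $\alpha=\varepsilon/(8H^2)$. Take the distributions on $\mathcal A_i$ whose entries are multiples of $1/\lceil A/\alpha\rceil$. Mix each with the uniform distribution, giving the latter weight $\alpha$. Let $\Pi_i$ be the set of Markov policies that use only the resulting distributions. The parameters $K,N$ are specified in Appendix D.

> **Algorithm 2: Policy-Hedge.** For $k=1,\dots,K$:
>
> 1. Each agent independently draws $\pi_i^k$ from its Hedge distribution on $\Pi_i$.
> 2. At each $(h,s)$, take $N$ samples with joint actions drawn from $x=\pi^k_h(s)$. Estimate $r^x_{i,h}(s,a_i)$ and $P^x_{h,s,a_i}$ from the samples in which agent $i$ played $a_i$.
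> 3. For each $\pi_i'\in\Pi_i$, evaluate $V_{i,1}^{\pi_i'\times\pi^k_{-i}}(s_1)$ by (1) in the estimated model. Use these values as agent $i$'s Hedge gains.
>
> Output the uniform lottery over $\pi^1,\dots,\pi^K$.

### 4.3 Theoretical guarantees

**Theorem 2 (Upper bound).** *With probability at least $1-\delta$, Algorithm 1 outputs an $\varepsilon$-robust CCE. Its numbers of samples and arithmetic operations are at most*
$$
(2nH/\varepsilon)^{O(n)}\,\mathrm{poly}\big(S,A,\log(1/\delta)\big).
$$

**Theorem 3 (One initial state: samples).** *With probability at least $1-\delta$, Algorithm 2 outputs an $\varepsilon$-robust CCE from $s_1$, using*
$$
\widetilde O\big(S^3A^2H^{10}/\varepsilon^5\big)
$$
*samples.*

We have not optimized the exponents in Theorem 3. Its lottery is correlated across steps. Running the algorithm once per state handles a mediator who observes the initial state before choosing the lottery.

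Algorithm 2 enumerates exponentially many policies. The next theorem shows that no efficient replacement exists under standard assumptions. Running time here includes drawing one policy from the output lottery, whose support may be arbitrarily large.

**Theorem 4 (One initial state: time).** *Fix a rational $\sigma\in(0,1)$. There are constants $A,c,\varepsilon>0$ such that the following hold for games with $H=5$ and TV radius $\sigma$, under either rectangularity condition. Consider the task of producing an $\varepsilon$-robust CCE from $s_1$ with probability at least $2/3$.*

1. *Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no learner solves it with $2^{cn}\mathrm{poly}(S)$ samples in $\mathrm{poly}(2^n,S)$ time. In particular, none runs in time $2^{cn}\mathrm{poly}(S)$.*
2. *When the game is known and described by circuits, the task is PPAD-hard under randomized polynomial-time Turing reductions.*

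If every agent has average regret at most $\varepsilon$ in its robust value along a sequence of product policies, the uniform lottery over that sequence is an $\varepsilon$-robust CCE. Theorem 4 therefore also excludes efficient no-regret dynamics over product Markov policies, even centrally coordinated ones.

**Technical insights.** A proof of Theorem 4 must allow for the fact that Hedge finds an equilibrium with few samples. We use many copies of the game from Theorem 1. Each agent chooses its attitude toward these copies, subject to the constraints of a Label Cover instance. A deviation may use a perfect labeling, because Definition 2 quantifies over all deviations. An equilibrium must then either reveal a good labeling or withstand both attitudes on a typical copy. In the second case it reveals an approximate Nash equilibrium.

## 5 Conclusion

When nature sees the drawn policy, robust CCE suffers from the curse of multiagency under every nontrivial uncertainty model. For TV sets, fixing the initial state removes the statistical obstacle and leaves a computational one. Our results concern lotteries over Markov policies, the class for which fictitious sets are defined. The effect of giving the agents memory remains open, as do the logarithmic gap in the exponent and the optimal rate in Theorem 3.

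## A Preliminaries

### A.1 Facts about the robust backup

The map $\mathcal T_i(p,\cdot)$ is a minimum of expectations. It is therefore monotone and concave, commutes with adding constants, and is $1$-Lipschitz in $\|\cdot\|_\infty$.

For TV sets of radius $\sigma$, nature removes mass $\sigma$ from the highest-valued part of $p$ and places it on a state of minimum value. Equivalently (Iyengar, 2005),
$$
\mathcal T(p,V)=\max_{\theta\in[\min V,\max V]}\big\{p\min(V,\theta)-\sigma(\theta-\min V)\big\}.
$$
Consequently,
$$
|\mathcal T(p,V)-\mathcal T(p',V)|\le\tfrac{H-1}{2}\|p-p'\|_1\qquad\text{for }V\in[0,H-1]^S. \tag{2}
$$
Given two states $\top,\bot$, write $\mathsf{pad}(p)=\sigma\delta_\top+(1-\sigma)p$. If $0=V(\bot)\le V\le V(\top)$, then
$$
\mathcal T(\mathsf{pad}(p),V)=(1-\sigma)\,pV. \tag{3}
$$
This is linear in $p$, so the two rectangularity conditions agree on padded rows. They also agree when the nominal row does not depend on the actions.

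By standard concentration, $N_0(\alpha,\delta')=\lceil C(S+\log(1/\delta'))/\alpha^2\rceil$ independent samples, for an absolute constant $C$, estimate $r^x_{i,h}(s,a_i)$ within $\alpha$ and $P^x_{h,s,a_i}$ within $\alpha$ in TV, with probability $1-\delta'$. On that event, (2) shows that the plug-in estimate satisfies
$$
|\widehat Q(V)(a_i)-Q_{i,h,s}(x,V)(a_i)|\le H\alpha\qquad\text{for all }V\in[0,H-1]^S. \tag{4}
$$

### A.2 Facts about online learning

Both bounds below hold for every sequence of $K$ gain vectors.

- Hedge on a finite set $\Pi$, with gains in $[0,H]$ and rate $H^{-1}\sqrt{8\log|\Pi|/K}$, has regret at most $H\sqrt{K\log|\Pi|/2}$ (Cesa-Bianchi and Lugosi, 2006).
- Projected gradient ascent on a convex set of diameter at most $R$, with gain vectors of norm at most $G$ and step size $R/(G\sqrt K)$, has regret at most $RG\sqrt K$ (Zinkevich, 2003).

### A.3 Known hardness results

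Let $\Gamma$ be an $m$-player game with payoffs $g_j:\{0,1\}^m\to[0,1]$. For a mixed profile $\lambda\in[0,1]^m$, define
$$
G_j(\lambda)=\mathbb E_{b\sim\lambda}\big[g_j(1,b_{-j})-g_j(0,b_{-j})\big],\qquad
\mathsf{reg}_j(\lambda)=(1-\lambda_j)G_j(\lambda)_++\lambda_jG_j(\lambda)_-.
$$
Put $\mathsf{Reg}(\lambda)=\frac1m\sum_j\mathsf{reg}_j(\lambda)$. The function $G_j$ is multilinear and does not depend on $\lambda_j$. A profile is an *$(\varepsilon_0,\delta_0)$-WeakNash* if $\mathsf{reg}_j\le\varepsilon_0$ for at least a $1-\delta_0$ fraction of the players.

**Theorem 5 (Rubinstein, 2016, Corollaries 1.8 and 1.9).** *There are constants $\varepsilon_0,\delta_0>0$ such that any randomized algorithm that finds an $(\varepsilon_0,\delta_0)$-WeakNash needs $2^{\Omega(m)}$ payoff queries. The problem is PPAD-hard when the payoffs are given by a circuit.*

Fix $\tau\in(0,1)$ such that $1/\tau$ is an integer and $3\tau\le\varepsilon_0\delta_0$. By Markov's inequality, any $\lambda$ with $\mathsf{Reg}(\lambda)\le3\tau$ is such a WeakNash.

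**Lemma 1.** *There is $c_0>0$ such that, for all large $m$, some distribution $\mathcal D_m$ over $m$-player games with payoffs in $\tau\mathbb Z\cap[0,1]$ has the following property. For $\Gamma\sim\mathcal D_m$, every algorithm making at most $2^{c_0m}$ queries finds $\lambda$ with $\mathsf{Reg}(\lambda)\le\tau$ with probability less than $1/8$.*

*Proof.* Suppose an algorithm with $T$ queries succeeds with probability at least $1/8$ on every game with such payoffs. Given an arbitrary game, round its payoffs to the nearest multiple of $\tau$. This changes every regret by at most $\tau$.

Run the algorithm $m$ times on the rounded game. Estimate $\mathsf{Reg}$ of each output within $\tau/2$, using $\mathrm{poly}(m)$ queries, and return the best. With probability $1-2^{-\Omega(m)}$, the result has $\mathsf{Reg}\le3\tau$ in the original game. Theorem 5 thus gives $T\ge2^{\Omega(m)}$. There are finitely many rounded games, so the minimax theorem yields $\mathcal D_m$. ∎

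A *Label Cover* instance consists of a bipartite graph $(U,W,E)$ and a map $\mathsf{pr}_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell:U\cup W\to\Sigma$ satisfies $e=(u,v)$ if $\mathsf{pr}_e(\ell(u))=\ell(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Theorem 6 (Arora et al., 1998; Raz, 1998).** *For every $\nu>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\nu$.*

## B Proof for Section 3

### B.1 Two attitudes toward risk force a Nash equilibrium

Consider two functions
$$
\phi(z)=\phi_+z_+-\phi_-z_-,\qquad\psi(z)=\psi_+z_+-\psi_-z_-,
$$
whose coefficients lie in $[0,1]$ and satisfy
$$
\phi_-\psi_+-\phi_+\psi_-\ge D_0>0. \tag{5}
$$

We will construct a *population game* with $n=Mm$ agents, divided into $m$ groups of size $M$. Actions are binary. Agent $i$ in group $j$ receives
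$$
\tfrac12+a_if_j(\boldsymbol a),\qquad\text{where }|f_j|\le\tfrac12. \tag{6}
$$
Identify profiles with vectors $x\in[0,1]^n$. Put
$$
F_i(x)=\mathbb E_{\boldsymbol a_{-i}\sim x_{-i}}f_j(1,\boldsymbol a_{-i}),\qquad z_i(x)=x_iF_i(x).
$$
The expected reward of agent $i$ is then $\frac12+z_i(x)$. Define
$$
C_i(x)=\big[\phi(0)-\phi(z_i(x))\big]+\big[\psi(F_i(x))-\psi(z_i(x))\big],\qquad \overline C(x)=\frac1n\sum_iC_i(x).
$$
Thus $C_i$ adds the gain from playing $0$, measured by $\phi$, to the gain from playing $1$, measured by $\psi$.

**Lemma 2.** *There are constants $M$ and $\gamma>0$, depending only on $D_0$, with the following property. From any $m$-player game $\Gamma$, one can randomly construct a population game whose rewards at any joint action cost $O(n^2)$ queries to $\Gamma$. There is also a map $x\mapsto\lambda(x)\in[0,1]^m$ that does not depend on $\Gamma$. With probability at least $9/10$ over the construction,*
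$$
\overline C(x)\ge\gamma\Big(\frac{4\,\mathsf{Reg}(\lambda(x))}{\tau}-1\Big)\qquad\text{for all }x\in[0,1]^n. \tag{7}
$$
*On this event, any random profile with $\mathbb E\,\overline C(x)\le\gamma$ satisfies $\mathsf{Reg}(\lambda(x))\le\tau$ with probability at least $1/2$.*

*Proof.* The last assertion follows from (7), which gives $\mathbb E\,\mathsf{Reg}\le\tau/2$, and Markov's inequality. It remains to prove (7).

**Step 1: rewriting the gains.** Define
$$
\theta_0=\frac{\psi_-}{\phi_-+\psi_-},\qquad\theta_1=\frac{\psi_+}{\phi_++\psi_+},\qquad
d=\theta_1-\theta_0=\frac{\phi_-\psi_+-\phi_+\psi_-}{(\phi_++\psi_+)(\phi_-+\psi_-)}.
$$
By (5), the denominators are positive, $d\ge D_0/4$, and $(\phi_\pm+\psi_\pm)d\ge\mu:=D_0/2$. Positive homogeneity gives $C_i(x)=J(x_i,F_i(x))$, where
$$
\begin{aligned}
J(y,F)&=(1-y)\psi(F)-y\phi(F)\\
&=(\phi_++\psi_+)(\theta_1-y)F_++(\phi_-+\psi_-)(y-\theta_0)F_-.
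\end{aligned} \tag{8}
$$
The function $J$ is affine in $y$. For $y\in[0,1]$, it is $1$-Lipschitz in $F$.

**Step 2: constructing the game.** Set
$$
\eta=\frac{\tau}{16},\qquad\zeta=\frac{\mu\eta^2}{2},\qquad M=\Big\lceil\frac{64}{D_0^2\zeta^2}\Big\rceil,\qquad\gamma=\frac{\mu\eta\tau}{4}.
$$
Let $\kappa(y)$ be $(y-\theta_0)/d$ clipped to $[0,1]$. Let $\widehat a_j$ be the average action in group $j$, and write $\kappa_j=\kappa(\widehat a_j)$. Define $\lambda_j(x)=\mathbb E_{\boldsymbol a\sim x}\kappa_j$.

Draw independent uniform vectors $\omega^1,\dots,\omega^{N_1}\in[0,1]^m$ once, and keep them fixed. For a joint action $\boldsymbol a$, let $b^r_j=\mathbb 1\{\omega^r_j\le\kappa_j\}$ and
$$
\widetilde G_j(\boldsymbol a)=\frac1{N_1}\sum_{r=1}^{N_1}\big[g_j(1,b^r_{-j})-g_j(0,b^r_{-j})\big].
$$
Apply Hoeffding's inequality and a union bound over the $m2^n$ pairs $(j,\boldsymbol a)$. For some $N_1=O(n/\zeta^2)$, with probability at least $9/10$,
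$$
|\widetilde G_j(\boldsymbol a)-G_j(\kappa_1,\dots,\kappa_m)|\le\zeta\qquad\text{for all }j,\boldsymbol a. \tag{9}
$$
The reward function is a replicator drift with a small mutation term:
$$
f_j(\boldsymbol a)=\kappa_j(1-\kappa_j)\widetilde G_j(\boldsymbol a)+\eta(1-2\kappa_j).
$$
We have $|f_j|\le\frac14+\eta\le\frac12$. Evaluating all rewards takes $2mN_1$ queries. Assume (9) from now on.

**Step 3: reducing each group to its mean.** Fix $x$ and a group $j$. Let $\bar x$ be the average of $x_i$ over the group. Put
$$
k=\kappa(\bar x),\qquad G=G_j(\lambda(x)),\qquad \bar F=k(1-k)G+\eta(1-2k).
$$
Whether or not one agent's action is fixed to $1$,
$$
\mathbb E|\widehat a_j-\bar x|\le\frac1{2\sqrt M}+\frac1M\le\frac2{\sqrt M}.
$$
Hence $\mathbb E|\kappa_j-k|\le2/(d\sqrt M)\le\zeta$ in both cases. In particular, $|\lambda_j(x)-k|\le\zeta$.

The groups act independently, and $G_j$ is multilinear and ignores coordinate $j$. Therefore $G_j(\kappa_1,\dots,\kappa_m)$ has mean $G$ and is independent of group $j$. For every agent $i$ in that group,
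$$
|F_i(x)-\bar F|\le\zeta/4+\zeta+2\eta\zeta\le2\zeta.
$$
The two properties of $J$ now give
$$
\frac1M\sum_{i\text{ in group }j}C_i(x)\ge J(\bar x,\bar F)-2\zeta. \tag{10}
$$

**Step 4: comparing with the regret.** If $\bar F>0$, then $k<1$, so $\theta_1-\bar x\ge d(1-k)$. If $\bar F<0$, then $k>0$, so $\bar x-\theta_0\ge dk$. By (8),
$$
J(\bar x,\bar F)\ge\mu\big[(1-k)\bar F_++k\bar F_-\big]. \tag{11}
$$
Let $R=(1-k)G_++kG_-$, so that $|R-\mathsf{reg}_j(\lambda(x))|\le\zeta$. We claim that
$$
(1-k)\bar F_++k\bar F_-\ge\eta(R-2\eta). \tag{12}
$$
Both sides are invariant under $(k,G)\mapsto(1-k,-G)$, so assume $G\ge0$. Then $R=(1-k)G\le1-k$ and
$$
\bar F=(1-k)\eta+k(R-\eta).
$$
If $R\ge2\eta$, then $\bar F\ge\eta$, and the left side of (12) is at least $\eta R$. Otherwise the right side is negative. This proves (12).

Combining (10)–(12) and averaging over the groups yields
$$
\overline C(x)\ge\mu\eta\big(\mathsf{Reg}(\lambda(x))-\zeta-2\eta\big)-2\zeta\ge\mu\eta\big(\mathsf{Reg}(\lambda(x))-4\eta\big).
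$$
This is (7). ∎

### B.2 Proof of Theorem 1

**Step 1: every nontrivial model supplies two attitudes.** Call the states $0$ and $1$. Identify $\mathcal U(p)$ with its interval of probabilities for state $1$.

Some interval $[l,u]$ has $l<u$. Some other interval $[l',u']$ differs from it, because a constant model with $p\in\mathcal U(p)$ for all $p$ is trivial.

Exchanging the names of the states replaces $(l,u)$ by $(1-u,1-l)$. Under at least one naming, the two vectors of endpoints are linearly independent. Otherwise there would be numbers $t,t'$ with
$$
(l',u')=t(l,u),\qquad(1-u',1-l')=t'(1-u,1-l).
$$
Comparing interval lengths gives $t=t'$. Adding $l'$ and $1-l'$ then gives $t=1$, so the intervals coincide, a contradiction.

For an interval $[l,u]$, we have $\min_{q\in[l,u]}qz=lz_+-uz_-$. Ordering the two intervals suitably, we obtain nominal laws $p_\phi,p_\psi$ whose associated functions $\phi,\psi$ satisfy (5) for some $D_0>0$.

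**Step 2: constructing the Markov game.** Take $\Gamma\sim\mathcal D_m$ and apply Lemma 2.

- At step 1, all rewards are zero. Regardless of the actions, state $0$ has nominal row $p_\phi$ and state $1$ has nominal row $p_\psi$.
- At step 2, state $0$ pays $1/2$ to everyone, and state $1$ pays the rewards (6).

For a product policy with $x=\pi_2(1)$, equation (1) gives
$$
V^\pi_{i,1}(0)=\tfrac12+\phi(z_i(x)),\qquad V^\pi_{i,1}(1)=\tfrac12+\psi(z_i(x)).
$$

**Step 3: extracting an approximate Nash equilibrium.** Let $\xi$ be an $\varepsilon$-robust CCE with $\varepsilon=\gamma/2$. Apply Definition 2 to the deviation "always play 0" from state $0$, and to "always play 1" from state $1$. Adding the two inequalities gives $\mathbb E_\xi C_i(x)\le\gamma$ for every $i$.

Run the learner, draw $\pi$ from its output, and return $\lambda(\pi_2(1))$. By Lemma 2, this profile has $\mathsf{Reg}\le\tau$ with probability at least $\frac9{10}\cdot\frac23\cdot\frac12>\frac18$. A learner using $T$ samples makes $O(n^2T)$ queries to $\Gamma$. Lemma 1 therefore gives $T\ge2^{c_0m}/O(n^2)$.

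For general $n$, take $m=\lfloor n/M\rfloor$ and add agents who affect nothing. This proves the first assertion.

**Step 4: TV sets.** Use nominal rows $\delta_0$ and $\delta_1$ at the two initial states. The values become $\frac12+\sigma\phi(z_i)$ and $\frac12+\psi(z_i)$, where
$$
\phi(z)=-z_-,\qquad\psi(z)=(1-\sigma)z_+-z_-.
$$
Condition (5) holds with $D_0=1/2$, so $M$ and $\gamma$ are absolute constants. The two deviations give $\mathbb E\,\overline C\le2\varepsilon/\sigma$. Hence Step 3 applies with $\varepsilon=\gamma\sigma/2$.

**Step 5: known rewards.** Add states $\top,\bot$ and $(i,b)$ for $i\in[n]$, $b\in\{0,1\}$.

- At step 1, rewards are zero and every state stays in place.
- At step 2, rewards are zero. The row of state $1$ is the padded law of $(i',b)$, where $i'$ is uniform and $b$ is Bernoulli with mean equal to the reward (6) of agent $i'$. Every other state has row $\mathsf{pad}(\delta_0)$.
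- At step 3, agent $i$ receives $1$ at $\top$, $0$ at $\bot$, $b$ at $(i,b)$, and $1/2$ elsewhere.

These rewards do not depend on $\Gamma$. By (3), $V^\pi_{i,2}(1)=(1-\sigma)(\frac12+z_i/n)$, and every other state has value $(1-\sigma)/2$ at step 2. The gains in Step 4 are therefore multiplied by $(1-\sigma)/n$. The bound follows with $\varepsilon=\gamma\sigma/(4n)$. ∎

## C Proof of Theorem 2

Use $N_0(\alpha/H,\delta')$ samples for each estimated entry, where $\delta'$ is $\delta$ divided by the total number of entries. By (4), all estimates have error at most $\alpha$ with probability $1-\delta$. We work on this event.

Both grids have size $(2nH/\varepsilon)^{O(n)}$, which gives the stated cost. At step $h$, all true and estimated $Q$-values lie in $[0,H-h+1]$.

**Step 1: payoffs match their levels.** Fix $(h,s)$ and a round. Write $Q_i(x)=Q_{i,h,s}(x,\widehat V_{i,h+1})$ and $u_i(x)=\langle x_i,Q_i(x)\rangle$.

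The weights satisfy $\|w(v)-w(v')\|_1\le(2n/\alpha)\|v-v'\|_\infty$. Normalization is $(2/\beta)$-Lipschitz on $\Lambda_i$ in $\|\cdot\|_1$. By (2),
$$
|u_i(x)-u_i(x')|\le H\sum_j\|x_j-x_j'\|_1.
$$
Thus $v\mapsto u(x(v))$ maps $[0,H-h+1]^n$ to itself and has Lipschitz constant at most $4n^2H/(\alpha\beta)=L$ in $\|\cdot\|_\infty$.

By Brouwer's theorem, this map has a fixed point. The nearest point of $\mathcal F$ satisfies $\|u(x(v))-v\|_\infty\le\alpha$. Accounting for estimation error,
$$
\|\widehat u(v^k)-v^k\|_\infty\le2\alpha,\qquad\|u(x^k)-v^k\|_\infty\le3\alpha. \tag{13}
$$

**Step 2: one level has small regret for all agents.** In round $k$, the vector $\sum_\ell w_\ell(v^k)y_{i,\ell}$ is proportional to $x_i^k$, and $\langle x_i^k,z_i^k\rangle=0$. Agent $i$'s learners therefore have total gain zero in every round.

The set $\Lambda_i$ has diameter at most $\sqrt2$, and $\|z_i^k\|_2\le H\sqrt A$. Summing the learners' regret bounds gives
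$$
\sum_\ell\max_{y\in\Lambda_i}\langle y,Z_{i,\ell}\rangle\le|\mathcal G|H\sqrt{2AK}.
$$
Choosing $y$ to be a coordinate vector, or $\beta$ times one, shows that
$$
\max_{y\in\Lambda_i}\langle y,Z_{i,\ell}\rangle\ge\big(\max_aZ_{i,\ell}(a)\big)_+-\beta HW_\ell.
$$
Since $\sum_\ell W_\ell=K$, we obtain
$$
\sum_\ell\sum_i\big(\max_aZ_{i,\ell}(a)\big)_+\le n|\mathcal G|H\sqrt{2AK}+n\beta HK=2\alpha K.
$$
The selected $\ell$ thus satisfies $Z_{i,\ell}(a)\le2\alpha W_\ell$ for all $i$ and $a$.

Whenever $w_\ell(v^k)>0$, we have $\|v^k-\ell\|_\infty\le\alpha$. By (13), such rounds satisfy $u_i(x^k)\ge\ell_i-4\alpha$ and $\widehat u_i(v^k)\le\ell_i+3\alpha$. Consequently,
$$
u_i(x)\ge\widehat V_{i,h}(s)-4\alpha\qquad\text{for all }x\in\operatorname{supp}\xi_h(s), \tag{14}
$$
$$
\mathbb E_{x\sim\xi_h(s)}Q_i(x)(a)\le\widehat V_{i,h}(s)+6\alpha\qquad\text{for all }a\in\mathcal A_i. \tag{15}
$$

**Step 3: backward induction.** By (14) and monotonicity, every policy in the support of the output satisfies
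$$
V^\pi_{i,h}\ge\widehat V_{i,h}-4\alpha(H-h+1).
$$
Now fix a deviation $\pi_i'$, and write $V_h'=V_{i,h}^{\pi_i'\times\pi_{-i}}$. We show that $\mathbb EV_h'\le\widehat V_{i,h}+6\alpha(H-h+1)$. This is immediate for $h=H+1$.

The profile $\pi_h(s)$ is independent of $V'_{h+1}$. Jensen's inequality, the induction hypothesis and (15) give
$$
\begin{aligned}
\mathbb EV'_h(s)&\le\mathbb E_{x\sim\xi_h(s)}\big\langle\pi'_{i,h}(s),Q_{i,h,s}(x,\mathbb EV'_{h+1})\big\rangle\\
&\le\widehat V_{i,h}(s)+6\alpha(H-h+1).
\end{aligned}
$$
Hence $\mathsf{gap}(\xi;s)\le10\alpha H\le\varepsilon$ for every $s$. ∎

## D Proof of Theorem 3

We have $\log|\Pi_i|\le SHA\log(\lceil A/\alpha\rceil+1)$. Set
$$
K=\Big\lceil\frac{32H^2}{\varepsilon^2}\Big(\max_i\log|\Pi_i|+\log\frac{2n}{\delta}\Big)\Big\rceil,\qquad
\delta'=\frac{\delta}{4nASHK},\qquad N=\Big\lceil\frac{8AN_0(\alpha,\delta')}{\alpha}\Big\rceil.
$$
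The total number of samples is $KSHN=\widetilde O(S^3A^2H^{10}/\varepsilon^5)$.

**Step 1: controlling the estimation error.** Every action has probability at least $\alpha/A$. By Chernoff's bound, a given pair $(i,a_i)$ appears at least $N_0$ times in a batch, except with probability $e^{-N_0}\le\delta'$.

The profile is a product. Hence, conditionally on agent $i$'s actions, these samples are independent and have the required law. A union bound shows that (4) holds throughout, with probability at least $1-\delta/2$.

Write $U_i^k(\pi_i')=V_{i,1}^{\pi_i'\times\pi_{-i}^k}(s_1)$. On this event, induction in (1) shows that every estimated gain is within $H^2\alpha$ of the true gain $U_i^k(\pi_i')$.

**Step 2: controlling the regret.** Let $\nu_i^k$ be the Hedge distribution in round $k$. The regret bound and Step 1 give
$$
\max_{\pi_i'\in\Pi_i}\frac1K\sum_k\big[U_i^k(\pi_i')-\langle\nu_i^k,U_i^k\rangle\big]\le\frac\varepsilon4+2H^2\alpha.
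$$
Given the past, $\pi_i^k$ is independent of the function $U_i^k$. The terms $\langle\nu_i^k,U_i^k\rangle-U_i^k(\pi_i^k)$ are therefore martingale differences bounded by $H$. By Azuma's inequality, their average is at most $\varepsilon/4$ for every $i$, with probability at least $1-\delta/2$.

**Step 3: passing to all deviations.** Every Markov policy is within TV distance $2\alpha$, at each $(h,s)$, of some member of $\Pi_i$. By (1), this replacement changes its value by at most $2H^2\alpha$ against any opponents. Altogether,
$$
\mathsf{gap}(\xi;s_1)\le\varepsilon/2+4H^2\alpha=\varepsilon.\qquad∎
$$

## E Proof of Theorem 4

Apply Lemma 2 with $\phi(z)=-z_-$ and $\psi(z)=z$. Then $D_0=1$, and $M,\gamma$ are absolute constants. Each $\kappa_j$ is a multiple of $1/M$, so the variables $\omega_j^r$ can be drawn from $\{1/M,\dots,1\}$. The construction and the map $\lambda(\cdot)$ are computable in polynomial time.

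Let $\mathcal L$ be a Label Cover instance from Theorem 6 with $\nu=(\gamma/16)^2$, and let $N=|E|$. We may assume that it has no isolated vertices. Let $\Gamma$ be an $m$-player game, and put $n=Mm$.

**Step 1: certificates for Label Cover.** A *position* is a pair $t=(v,\chi)\in W\times\{\pm1\}^\Sigma$. In all expectations below, $e=(u,v)$ is a uniform edge and $\chi$ is independent and uniform. For a function $w$ from positions to $[-1,1]$, define
$$
\widehat w_v(b)=\mathbb E_\chi[\chi(b)w(v,\chi)],\qquad
\mathsf{cor}(w)=\mathbb E_u\max_{b\in\Sigma}\Big|\mathbb E_{e\mid u}\,\widehat w_v(\mathsf{pr}_e(b))\Big|.
$$
We claim that $\mathcal L$ has value at least $\mathsf{cor}(w)^2$. Label each $u$ by a maximizer $b_u$. Bessel's inequality gives $\sum_b\widehat w_v(b)^2\le1$. We can therefore label each $v$ randomly so that $b$ has probability at least $\widehat w_v(b)^2$. By Jensen's inequality, the expected fraction of satisfied edges is at least
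$$
\mathbb E_e\,\widehat w_v(\mathsf{pr}_e(b_u))^2\ge\mathsf{cor}(w)^2.
$$
Call $w$ a *certificate* if $\mathsf{cor}(w)>\gamma/16$. Certificates can be checked in polynomial time, and instances of value at most $\nu$ have none.

**Step 2: constructing the Markov game.** Each agent has action set $\Sigma\times\{\pm1\}$. The states are $\top,\bot,\circ$, an entry state $s^i$ for each agent, the pairs $(i,u)$, the positions $t$, and the signed positions $(t,\pm)$. Thus $S=O(nN)$.

Put $\beta=\min\{\sigma,1-\sigma\}$. State $\top$ pays $1$ to every agent at steps 3, 4 and 5. Unless otherwise specified, rewards are zero and the next state is $\bot$.

- *At $h=1$,* every state moves to $\top$. The choice of $s_1$ is immaterial.
- *At $h=2$,* agent $i$ receives $1$ at every state except $s^i$. The row of $s^i$ is the padded law of $(i,u)$.
- *At $h=3$,* only agent $i$'s action $(b,o)$ matters in state $(i,u)$. The row is the padded law of $\big((v,\chi),\,o\chi(\mathsf{pr}_e(b))\big)$, where $e=(u,v)$ is a uniform edge at $u$ and $\chi$ is uniform.
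- *At $h=4$,* the rows of $(t,+)$ and $(t,-)$ are, respectively,
$$
\sigma\delta_\top+\beta\delta_t+(1-\sigma-\beta)\delta_\bot,\qquad
(\sigma-\beta)\delta_\top+\beta\delta_t+\beta\delta_\circ+(1-\sigma-\beta)\delta_\bot.
$$
- *At $h=5$,* state $\circ$ pays $1/2$. Each position pays the rewards (6), reading $(b,o)$ as action $1$ if $o=+1$ and as action $0$ otherwise.

Every action-dependent row is padded, so the two rectangularity conditions give the same values.

**Step 3: computing the robust values.** Fix a product policy $\pi$. Let $x_t\in[0,1]^n$ be its binary profile at position $t$ and step 5, and write $z_{i,t}=z_i(x_t)$. At steps 3–5, all values lie between $V(\bot)=0$ and $V(\top)=1$.

At $(t,+)$, nature removes the mass on $\top$. At $(t,-)$, it also removes the mass on the better of $t$ and $\circ$. Hence
$$
V^\pi_{i,4}(t,+)=\beta\big(\tfrac12+\psi(z_{i,t})\big),\qquad V^\pi_{i,4}(t,-)=\beta\big(\tfrac12+\phi(z_{i,t})\big).
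$$
Steps 3 and 2 are evaluated by (3). At step 2, agent $i$ has value at most $1$ at $s^i$, exactly $1$ at $\top$, and at least $1$ elsewhere. Therefore
$$
V^\pi_{i,1}(s_1)=1-\sigma+\sigma V^\pi_{i,2}(s^i).
$$

Define
$$
B=\sigma(1-\sigma)^2\beta,\qquad w_i(t)=\frac{\psi(z_{i,t})-\phi(z_{i,t})}{2}=\frac{(z_{i,t})_+}{2}\in[0,1/4].
$$
Combining these calculations, for a constant $B_0$ that does not depend on $\pi$,
$$
V^\pi_{i,1}(s_1)=B_0+B\Big[\mathbb E_t\frac{\psi(z_{i,t})+\phi(z_{i,t})}{2}+\mathbb E_u\,\mathbb E_{(b,o)\sim\pi_{i,3}(i,u)}\,\mathbb E_{e\mid u}\,o\,\widehat{(w_i)}_v(\mathsf{pr}_e(b))\Big]. \tag{16}
$$
The second term in brackets is at most $\mathsf{cor}(w_i)$.

**Step 4: two deviations.** Suppose that a labeling $\ell$ satisfies every edge. For each $o\in\{\pm1\}$, consider the following deviation of agent $i$.

- At $(i,u)$, play $(\ell(u),o)$.
- At position $(v,\chi)$, play binary action $1$ if $o\chi(\ell(v))=+1$, and $0$ otherwise.

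Since $\mathsf{pr}_e(\ell(u))=\ell(v)$, this deviation attaches the sign $o\chi(\ell(v))$ to position $(v,\chi)$ along every edge. The agent is thus evaluated by $\psi$ where it plays $1$, and by $\phi$ where it plays $0$. Each position receives each sign under exactly one choice of $o$. The average value of the two deviations is therefore
$$
B_0+B\,\mathbb E_t\frac{\psi(F_i(x_t))+\phi(0)}{2}.
$$

Set $\varepsilon=B\gamma/4$, and let $\mathsf{gap}(\xi;s_1)\le\varepsilon$. Subtracting (16) and averaging over $\xi$ gives
$$
\mathbb E_\xi\mathbb E_t\,C_i(x_t)\le\frac\gamma2+2\,\mathbb E_\xi\,\mathsf{cor}(w_i)\qquad\text{for every }i. \tag{17}
$$
Whenever (7) holds, at least one of the following is true:

- **(I)** With probability at least $\gamma/2$ over $\pi\sim\xi$, some agent has $\mathsf{cor}(w_i)>\gamma/8$.
- **(II)** With probability at least $1/2$ over $\pi\sim\xi$ and $t$, we have $\mathsf{Reg}(\lambda(x_t))\le\tau$.

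Indeed, $\mathsf{cor}(w_i)\le1/4$ always holds. If (I) fails, then $\mathbb E_\xi\,\mathsf{cor}(w_i)\le\gamma/4$ for every $i$. Inequality (17) then gives $\mathbb E_\xi\mathbb E_t\overline C(x_t)\le\gamma$, and Lemma 2 gives (II).

**Step 5: the basic experiment.** Given $(\mathcal L,\Gamma)$, construct the game, run the proposed algorithm, and draw a policy $\pi$ and a position $t$. Output $\lambda(x_t)$.

Also estimate every $w_i$ by sampling joint actions. Polynomially many samples make all entries accurate within $\gamma/16$ with probability at least $1/2$. Since $\mathsf{cor}$ is $1$-Lipschitz in $\|\cdot\|_\infty$, an accurate estimate of any $w_i$ with $\mathsf{cor}(w_i)>\gamma/8$ is a certificate.

Let $p_{\rm NE}$ be the probability that the output profile has $\mathsf{Reg}\le\tau$. Let $p_{\rm cert}$ be the probability of obtaining a certificate. With probability at least $\frac9{10}\cdot\frac23>\frac12$, inequality (7) holds and the algorithm succeeds. Step 4 therefore gives
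$$
2p_{\rm NE}+\frac4\gamma\,p_{\rm cert}\ge\frac12 \tag{18}
$$
for every $\Gamma$ and every $\mathcal L$ of value $1$.

**Step 6: proof of the first assertion.** Put $c=c_0/(2M)$, and suppose that a learner with the stated resources exists. Take $m=\lceil C\log_2N\rceil$ for a sufficiently large constant $C$.

Producing $\lambda(x_t)$ takes at most $2^{c_0m/2}\mathrm{poly}(m,N)\le2^{c_0m}$ queries to $\Gamma$, for large $N$. For $\Gamma\sim\mathcal D_m$, Lemma 1 gives $p_{\rm NE}<1/8$. Averaging (18) over $\Gamma$ then gives $p_{\rm cert}\ge\gamma/16$ for every instance of value $1$.

The payoff table of $\Gamma$ has size $\mathrm{poly}(N)$, and the experiment takes $\mathrm{poly}(N)$ time. There are $2^{O(N\log N)}$ instances with $N$ edges. By a union bound, some fixed list of $\mathrm{poly}(N)$ tables and random strings produces a certificate for every such instance of value $1$. It produces none for an instance of value at most $\nu$. Using this list as advice, Theorem 6 yields $\mathsf{NP}\subseteq\mathsf{P/poly}$.

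**Step 7: proof of the second assertion.** Given an End-of-Line instance, use Theorem 5 to construct a circuit game $\Gamma$ whose WeakNash profiles decode to solutions. The Markov game of Step 2 then has a polynomial-size circuit description.

Maintain a string $y$ that is a prefix of some solution, starting with the empty string. For each bit $b$, reduce the NP statement "$yb$ is a prefix of a solution" to a Label Cover instance $\mathcal L_b$. At least one of the two instances has value $1$.

Repeat the experiment polynomially many times on each pair $(\mathcal L_b,\Gamma)$. By (18), except with exponentially small probability, one of two things happens.

- An output profile decodes to a solution. We verify and return it.
- We obtain a certificate for some $\mathcal L_b$. Then $yb$ is a prefix of a solution, and we extend $y$ by $b$.

Solutions have polynomial length, so the procedure finds one in randomized polynomial time. ∎
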